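# Fundamental Limits of Finite-time Least Squares Solvers for Network Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a network must communicate to compute, exactly and in finite time, the least squares solution of linear equations in $m$ unknowns. Messages are real numbers produced by arbitrary semialgebraic rules. With one equation per node, we find the least traffic on every edge of every tree, and the least total traffic on every undirected graph up to a nearly logarithmic factor. Next, when each of $N$ nodes holds at least $m$ equations, we solve the problem on every strongly connected directed graph. Exactly $(N-1)m(m+3)/2$ messages are needed, and the optimal number of iterations is asymptotic to $m^2/(2b\tau)$, where $b$ is the bandwidth and $\tau$ is the packing number of directed spanning trees. For networks with relays, we prove that every solver has a fusion node, which is reached from all data holders along links carrying $\Omega(m^2)$ scalars. The proof gives a quadratic lower bound for linear equations in the number-on-the-forehead model. Finally, a coded Krylov solver shows that relays can beat the assembly of the normal equations by an unbounded factor.

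## 1 Introduction

Linear equations whose rows belong to different nodes of a network arise throughout estimation and control. Exponentially convergent distributed algorithms are available for consistent equations (Mou et al., 2015; Liu et al., 2017) and for least squares solutions (Wang et al., 2019; Yang et al., 2018). Such iterations never stop communicating. To save resources, Yang et al. (2018) combined gradient tracking with the Hankel matrix technique of Sundaram and Hadjicostis (2007) and Yuan et al. (2013), so that a node can extract the exact solution from finitely many iterates. With $N$ nodes and $m$ unknowns, their mechanism needs up to about $4Nm$ iterations, each carrying $2m$ scalars per link. This raises the question of how much any finite-time mechanism can save on a given network.

Existing lower bounds do not answer it. Abelson (1980) bounded the number of real messages between two processors by the rank of a mixed Hessian. For an entry of the inverse of a sum of two matrices this gives only $\Omega(m)$, and Luo and Tsitsiklis (1993) obtained $\Omega(m^2)$ for a restricted class of two-processor protocols. For servers attached to a coordinator, bit complexity bounds that are tight up to constant or logarithmic factors are known over finite fields (Li et al., 2014) and for deterministic protocols on worst-case integer data (Vempala et al., 2020). Other bounds restrict the local operations or allow only one round (Arjevani and Shamir, 2015), or count matrix-vector products (Dereziński et al., 2026).

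There are two difficulties. A proposed solution can be checked with $O(m)$ scalars per link by summing local gradients, so a lower bound must separate finding from checking. Also, the cost on a directed network is not determined by its cuts. Our contributions are the following.

- First, we show that the parts of the normal matrix which disjoint groups of nodes keep hidden are mutually orthogonal. With one equation per node, this gives the exact optimal traffic on trees and a nearly tight bound on all undirected graphs.
- Second, when every node holds at least $m$ equations, we determine the exact number of messages and the leading term of the optimal time, including its constant, on every strongly connected directed graph.
- Third, we treat networks with relays, in which a node may see all the data except that of one holder. We prove that a fusion node is still unavoidable, which determines the optimal time up to a factor independent of the capacities. We also construct a solver showing that this factor must grow with the network.

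Section 2 sets up the model. Section 3 treats undirected and directed graphs, and Section 4 treats relays. Examples and conclusions follow in Sections 5 and 6. The proofs are in the appendices.

## 2 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N\ge2$ nodes. An undirected edge stands for two opposite links. Node $i$ holds $n_i\ge0$ equations $H_iy=z_i$ in the unknown $y\in\mathbb R^m$. For $X\subseteq\mathcal V$, let $(H_X,z_X)$ stack the $n_X$ equations held in $X$, and put
$$A_X=H_X^\top H_X,\qquad a_X=H_X^\top z_X .$$
With $M=A_{\mathcal V}$ and $a=a_{\mathcal V}$, the least squares solution is $y^*=M^{-1}a$.

**Assumption 1.** The graph is strongly connected, $n_{\mathcal V}>m$, and $H_{\mathcal V}$ has full column rank.

A *solver* is a finite sequence of messages. Each message is one real number. It is computed by a node from its own equations and the messages it has already received, and it is sent to some of that node's out-neighbors. At the end, one or more designated nodes compute an output in the same way. The outputs must equal $y^*$ for all data in some nonempty open set $\Omega$.

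**Assumption 2.** All message and output rules are semialgebraic functions.

Both assumptions are in force throughout. Our lower bounds allow $\Omega$ to be arbitrarily small, whereas the solvers we construct are exact for all data of full column rank.

**Remark 1.** Some regularity is necessary, since otherwise one real number could encode many. Assumption 2 allows arithmetic, roots, comparisons, rank tests and matrix factorizations. Data-dependent schedules and stopping times are also covered. Such an algorithm has countably many schedules, each followed on a semialgebraic set. The sets with empty interior have measure zero in total, and on each remaining set an exact algorithm is a solver. Our lower bounds therefore apply to its run on almost every input.

Each link $e$ has an integer capacity $c_e\ge1$ and carries at most $bc_e$ scalars per iteration, where the integer $b\ge1$ is the bandwidth. A message may depend only on messages received in earlier iterations. Let $T^*$ be the least number of iterations of a solver in which every node outputs.

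We write $c(X)$ for the total capacity of the links leaving $X$. A message *leaves* $X$ if its sender is in $X$ and some receiver is not, and $\operatorname{out}(X)$ counts these messages. Finally, let
$$d(n)=\sum_{j=1}^{\min\{n,m\}}(m+2-j),\qquad K=d(m)=\frac{m(m+3)}2 .$$
Thus $K$ is the number of free entries of the normal equations.

## 3 Communication Results

Fix a solver and a data point. Let $\mathcal Z_X$ be the space of perturbations $u$ of the data held in $X$ such that $\mathrm dy^*(u)=0$ and $\mathrm d\mu(u)=0$ for every message $\mu$ leaving $X$. The space $\mathcal W_X=\mathrm dM(\mathcal Z_X)$ consists of the changes of the normal matrix that $X$ keeps hidden. The following lemma is proved in Appendix B.

**Lemma 1.** For every solver there is a nonempty open subset of $\Omega$ on which
$$\operatorname{tr}(M^{-1}EM^{-1}E')=0\tag{1}$$
for all disjoint $X,X'\subseteq\mathcal V$ and all $E\in\mathcal W_X$, $E'\in\mathcal W_{X'}$.

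Since $M$ is positive definite, the left side of (1) is an inner product on symmetric matrices. The dimensions hidden by any number of disjoint groups therefore sum to at most $m(m+1)/2$. This gives the next result, proved in Appendix C.

**Proposition 1.** For every solver and all disjoint nonempty sets $X_1,\dots,X_t\subseteq\mathcal V$,
$$\sum_{j=1}^t\operatorname{out}(X_j)\ \ge\ \sum_{j=1}^t d(n_{X_j})-K.\tag{2}$$
If no $X_j$ contains all the output nodes, then $m$ may be added to the right side.

### 3.1 Undirected Graphs

We begin with the setting of Yang et al. (2018).

**Assumption 3.** The graph is undirected, all capacities are $1$, each node holds one equation, and $N\ge2m$.

The *traffic* of an edge is the number of scalars it carries in both directions. For an edge $e$ of a spanning tree $\mathcal T$, let $n_e$ be the size of the smaller component of $\mathcal T-e$. Put $C(\mathcal T)=\sum_{e\in\mathcal T}(d(n_e)+m)$. The following theorem is proved in Appendix D.

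**Theorem 1.** Let Assumption 3 hold, and require every node to output.

(i) If $\mathcal G$ is a tree, every solver has traffic at least $d(n_e)+m$ on each edge $e$. One solver attains all these bounds simultaneously.

(ii) On every graph, the least total traffic $C^*$ satisfies
$$C^*\le\min_{\mathcal T}C(\mathcal T)\le O(\log N\log\log N)\,C^*.$$

(iii) If the diameter is $D$, then $D\le T^*\le2D+\lceil K/b\rceil+\lceil m/b\rceil$. If some bridge has at least $m$ nodes on each side, then also $T^*\ge K/(2b)$.

**Remark 2.** Gradient tracking uses $b=2m$. At this bandwidth the best worst-case number of iterations is $\Theta(D+m)$. Across a bridge as in (iii), no extrapolation rule can finish in fewer than $m/8$ iterations. The solver in (i) is the tree-based QR reduction of Demmel et al. (2012); the new statement is its exact optimality among all solvers. The passage from cuts to trees in (ii) follows an idea of Chattopadhyay et al. (2014).

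### 3.2 Directed Graphs

**Assumption 4.** Every node holds at least $m$ equations.

Define
$$\tau=\min\frac{c(X_1)+\dots+c(X_t)}{t-1},\tag{3}$$
where the minimum is over all families of $t\ge2$ disjoint nonempty sets of nodes. Write $\tau=p/\ell$ with positive integers $p,\ell$. An *in-tree* is a spanning tree directed toward its root. By Lemma 3 in Appendix A, applied with $\ell c_e$ copies of each link $e$, there are $p$ in-trees that together use each link $e$ at most $\ell c_e$ times. Their roots may differ.

Algorithm 1 uses all these trees at once. The nodes keep additive shares of the current Schur complement. A root that obtains a pivot row applies the resulting update to its own share, so the row never has to be sent back.

**Algorithm 1** (Elimination with several roots)

**Data:** The share $(A_i,a_i)=(H_i^\top H_i,H_i^\top z_i)$ at each node $i$.

**Result:** The solution $y^*$ at every node.

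Divide the unknowns into consecutive blocks of size $s=p\lceil\sqrt b\rceil$, the last possibly shorter. For each block $I$ in order, let $J$ be the set of later indices and perform Steps 1–3.

*Step 1.* Compute $\sum_i(A_i)_{II}$ and $\sum_i(a_i)_I$ and announce them to all nodes. Each node computes the Cholesky factorization $LL^\top$ of the first sum, and $\zeta=L^{-1}\sum_i(a_i)_I$.

*Step 2.* Assign at most $s/p$ indices of $I$ to each tree, and sum the corresponding rows of $L^{-1}(A_i)_{IJ}$ toward its root. The roots now hold the rows $u_j^\top$ of $U=L^{-1}\sum_i(A_i)_{IJ}$.

*Step 3.* Every node deletes the indices $I$ from its share. The holder of $u_j$ subtracts $(u_ju_j^\top,\zeta_ju_j)$ from its share.

Then, for each block in reverse order, perform Step 4.

*Step 4.* The holders announce the scalars $u_j^\top y_J$, and every node sets $y_I=L^{-\top}(\zeta-Uy_J)$.

The next theorem, proved in Appendix E, shows that this algorithm is asymptotically optimal on every network.

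**Theorem 2.** Let Assumption 4 hold.

(i) For any prescribed output node, the least number of messages is exactly $(N-1)K$. This holds even though a message with many receivers is counted once.

(ii) There is a constant $C_{\mathcal G}$, depending only on the graph and its capacities, such that for all $m$ and $b$,
$$\frac{m(m+3)}{2b\tau}\ \le\ T^*\ \le\ \frac{m^2}{2b\tau}+C_{\mathcal G}\Big(\frac m{\sqrt b}+1\Big).$$
The lower bound holds even if only one node outputs. Algorithm 1 achieves the upper bound.

**Remark 3.** By (i), interaction cannot save a single scalar over summing the normal equations along a tree, however well conditioned the data are. By (ii), interaction can save time; see Example 2. Tree packings were used by Chattopadhyay et al. (2017) to bound the round complexity of Boolean functions on undirected graphs up to polylogarithmic factors. Keeping updates at their owners is the principle of fan-in factorization (Ashcraft et al., 1990). Our solvers assume that the graph is known.

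## 4 Finite-time Computation with Relays

We now drop Assumptions 3 and 4. If each data holder can copy its equations to several relays, the sets of nodes that know different holders' data may overlap pairwise. Proposition 1 then gives no useful bound; see Example 3. The following theorem, proved in Appendix F, requires only that the sets have no common node.

**Theorem 3.** Let $S_1,\dots,S_k$ be $k\ge2$ disjoint sets of nodes, each holding at least $m$ equations. Put
$$r=\Big\lfloor\frac{m-1}{2\cdot4^k}\Big\rfloor,\qquad\Gamma=\binom r2-m .$$
Every solver has the following properties.

(i) If $X_i\supseteq S_i$ for each $i$ and $X_1\cap\dots\cap X_k=\emptyset$, then at least $\Gamma$ messages leave one or more of the sets $X_i$.

(ii) There is a *fusion node*: a node that can be reached from every $S_i$ by a directed path, possibly of length zero, on which each link carries at least $\Gamma/|\mathcal E|$ scalars.

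For fixed $k$, we have $\Gamma\sim m^2/(8\cdot16^k)$.

**Corollary 1.** Suppose $k\ge2$ nodes hold at least $m$ equations each, and the others hold none. Let $\lambda$ be the maximum over nodes $v$ of the minimum, over data holders $i\ne v$, of the maximum flow from $i$ to $v$ under the capacities $c_e$. Then
$$\frac{\Gamma}{|\mathcal E|\,b\lambda}\ \le\ T^*\ \le\ k\Big\lceil\frac K{b\lambda}\Big\rceil+\Big\lceil\frac mb\Big\rceil+(k+1)N .$$

As $m\to\infty$, the optimal time is thus $m^2/(b\lambda)$ up to a factor that depends on the size of the graph but not on its capacities.

**Remark 4.** Part (i) is a lower bound in the number-on-the-forehead model of Chandra et al. (1983): each sender may know all the inputs but one. To our knowledge, earlier quadratic bounds for linear equations all assume that the processors hold disjoint data.

The upper bound in Corollary 1 sends the normal equations to one node. Our last theorem, proved in Appendix G, shows that this can be far from optimal.

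**Theorem 4.** Let $b=1$. For every even $k\ge2$ there is a network as in Corollary 1, with $2k+1$ nodes and $\lambda\le k-1$, on which assembling $(M,a)$ at any node takes at least $K/(k-1)$ iterations, while
$$T^*\le6m^2/k^2+O(m)\qquad\text{as }m\to\infty.$$

The gain is asymptotically at least $k/12$, so the factor in Corollary 1 cannot be an absolute constant. The solver combines $s$-step Krylov iteration (Chronopoulos and Gear, 1989) with the coding of replicated shares used by Fosli et al. (2022).

## 5 Examples

**Example 1.** Yang et al. (2018, Example 2) consider a path with $N=4$ and $m=2$. Their mechanism finishes within 16 iterations, each sending 24 scalars in total. Here $d(1)=3$ and $d(2)=5$. By Theorem 1, the least traffic on the three edges is 5, 7 and 5 scalars, for a total of 17.

**Example 2.** Let Assumption 4 hold with unit capacities. A directed ring has $\tau=N/(N-1)$, a complete graph has $\tau=N$, and an undirected path has $\tau=2$. On the path, $T^*\sim m^2/(4b)$ as $m^2/b\to\infty$. This is half the time needed to assemble the normal equations at any node. Algorithm 1 achieves it by using both ends as roots.

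**Example 3.** Take three data holders, three relays and a hub. Holder $i$ has fast links to the two relays other than relay $i$. Each relay has a link of capacity 1 to the hub, and the hub has fast links to all nodes. Any two holders share a relay, so one of any two disjoint sets containing holders has a fast outgoing link. The time bound from Proposition 1 therefore tends to zero as the fast capacities grow. Theorem 3, with $X_i$ consisting of holder $i$ and its two relays, gives $T^*\ge\Gamma/(3b)$ whatever those capacities are.

## 6 Conclusions

We have determined the cost of exact least squares on trees with one equation per node, and on all strongly connected directed graphs whose nodes hold at least $m$ equations each. With relays, every finite-time solver still has a fusion node, although coding can be much faster than assembling the normal equations.

Three questions remain open. The first is whether the logarithmic factor in Theorem 1 can be removed. The second is the optimal number of iterations on each individual graph with one equation per node. The third is the dependence on $k$ in Theorem 3(i), where our lower bound has order $m^2/16^k$ and the solver of Theorem 4 uses $O(m^2/k)$ such messages.

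## Appendix A. Useful Lemmas

**Lemma 2.** After $\Omega$ is shrunk, the rules of a solver can be taken to be $C^1$ on open sets, without changing any message or output on $\Omega$.

*Proof.* Treat the rules in order. The domain of a semialgebraic function is a finite union of semialgebraic $C^1$ submanifolds on each of which the function is $C^1$ (van den Dries, 1998, Chapter 7). On some nonempty open subset of $\Omega$, the arguments of the current rule lie in a single such submanifold. Extend the rule locally from this submanifold to a $C^1$ function on an open set, and shrink $\Omega$ accordingly. ∎

**Lemma 3** (Frank, 1981). A directed multigraph has $p$ link-disjoint in-trees, with unrestricted roots, if and only if, for every family of $t$ disjoint nonempty sets of nodes, the numbers of links leaving these sets sum to at least $p(t-1)$.

**Lemma 4** (Abraham and Neiman, 2019). Every connected graph on $n\ge3$ vertices has a spanning tree such that the average, over the edges $uv$ of the graph, of the tree distance from $u$ to $v$ is $O(\log n\log\log n)$.

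A *cylinder product* is a function of $(x_1,\dots,x_k)$ of the form $f_1\cdots f_k$, where $f_i$ is complex valued, does not depend on $x_i$, and satisfies $|f_i|\le1$. Expectations over finite sets are uniform. For a real function $\phi$ on a finite abelian group, define
$$\|\phi\|^{2^k}=\mathbb E_{h_0,\dots,h_k}\prod_{\omega\in\{0,1\}^k}\phi\Big(h_0+\sum_{i=1}^k\omega_ih_i\Big).$$

**Lemma 5** (Babai et al., 1992; see also Raz, 2000). Every cylinder product $F$ satisfies
$$|\mathbb E\,\phi(x_1+\dots+x_k)F(x_1,\dots,x_k)|\le\|\phi\|.$$

The function in the next lemma is a multiple of a $q$-Krawtchouk polynomial (Delsarte, 1978). Fourier test functions for matrix rank were used for two processors by Sun and Wang (2012) and Li et al. (2014). What we need is the estimate for general $k$.

**Lemma 6.** Fix $k\ge2$, $r\ge1$ and $n\ge4^kr$. For every sufficiently large prime power $q$, there is a real function $\phi$ on $\mathbb F_q^{n\times n}$ that equals $1$ on all nonsingular matrices and satisfies
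$$\mathbb E|\phi|\le2^r,\qquad\|\phi\|=O\big(q^{-\binom r2}\big).$$
The implied constant does not depend on $q$.

*Proof.* Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For an $r$-dimensional subspace $V\subseteq\mathbb F_q^n$, put
$$\phi_V(B)=\sum_{Y:\ \operatorname{rowspace}Y=V}\psi(\operatorname{tr}Y^\top B),$$
where $Y$ is $n\times n$. Summing instead over all $Y$ whose rows lie in a subspace $V'$ gives $q^{n\dim V'}\mathbf 1[BV'=0]$, a nonnegative function of mean $1$. Möbius inversion in the lattice of subspaces yields
$$\phi_V(B)=\sum_{V'\subseteq V}(-1)^jq^{\binom j2}\,q^{n\dim V'}\mathbf 1[BV'=0],\qquad j=r-\dim V'.$$
For nonsingular $B$ only $V'=0$ contributes, so $\phi_V(B)=(-1)^rq^{\binom r2}$. By the $q$-binomial theorem,
$$\mathbb E|\phi_V|\le\sum_{j=0}^r\binom rj_qq^{\binom j2}=\prod_{i=0}^{r-1}(1+q^i)\le2^rq^{\binom r2}.$$
Hence $\phi=(-1)^rq^{-\binom r2}\,\mathbb E_V\phi_V$ has the first two properties.

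Put $L=2^k$. In the definition of $\|\phi\|^L$, expand each factor using an independent random subspace $V_\omega$. Averaging over $h_0,\dots,h_k$ retains exactly the tuples $(Y_\omega)$ with $\sum_\omega Y_\omega=0$ and $\sum_\omega\omega_iY_\omega=0$ for all $i$. Counting these tuples row by row gives
$$\|\phi\|^L\le q^{-L\binom r2}\,\mathbb E\,q^{n\delta},\tag{4}$$
where $\delta$ is the dimension of the space of tuples $(v_\omega)\in\prod_\omega V_\omega$ satisfying the same relations.

We compare $\delta$ with $\kappa=Lr-\dim\sum_\omega V_\omega$. For large $q$, choose $\beta_1,\dots,\beta_k\in\mathbb F_q$ so that the $L$ sums $\beta(\omega)=\sum_i\omega_i\beta_i$ are distinct. Let
$$\mathcal K_t=\Big\{(v_\omega)\in\prod_\omega V_\omega:\ \sum_\omega\beta(\omega)^jv_\omega=0\ \text{ for }0\le j\le t\Big\}.$$
Then $\dim\mathcal K_0=\kappa$ and $\dim\mathcal K_1\ge\delta$. Also $\mathcal K_{L-1}=0$, by the Vandermonde determinant. For $t\ge1$, multiplying each $v_\omega$ by $\beta(\omega)$ induces an injection $\mathcal K_t/\mathcal K_{t+1}\to\mathcal K_{t-1}/\mathcal K_t$. Every successive quotient therefore has dimension at most $\kappa-\delta$, so $\kappa\le L(\kappa-\delta)$. Since $n\ge L^2r$,
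$$n\delta\le\kappa(n-n/L)\le\kappa(n-Lr).\tag{5}$$

Generate the spaces $V_\omega$ from $Lr$ independent uniform vectors, conditioned on each group of $r$ being linearly independent. This event has probability tending to $1$. The number $\kappa$ counts the vectors lying in the span of their predecessors. Before conditioning, each vector does so with probability at most $q^{Lr-n}$, whatever its predecessors are. Thus $\Pr[\kappa=j]=O(q^{-j(n-Lr)})$ for $0\le j\le Lr$. By (5), $\mathbb E\,q^{n\delta}=O(1)$, and (4) completes the proof. ∎

## Appendix B. Proof of Lemma 1

Apply Lemma 2. Suppose a perturbation of the data in $X$ does not change, to first order, any message leaving $X$. By induction over the messages, it then changes nothing computed outside $X$. It follows that $\mathcal Z_X\subseteq\mathcal Z_Y$ whenever $X\subseteq Y$. It therefore suffices to prove (1) for $X'=\mathcal V\setminus X$, on a dense open subset of $\Omega$. We may assume that both sides hold equations, since otherwise one of the two spaces is zero.

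Write $A=A_X$, $B=A_{X'}$ and $y=y^*$, and put
$$g=Ay-a_X=a_{X'}-By,\qquad w=(y,g).$$
Write a perturbation of the data as $(u,v)$, with $u$ on $X$ and $v$ on $X'$. The two expressions for $g$ give
$$\mathrm dw(u,0)=\begin{bmatrix}I\\-B\end{bmatrix}\mathrm dy(u,0),\qquad
\mathrm dw(0,v)=\begin{bmatrix}I\\A\end{bmatrix}\mathrm dy(0,v).\tag{6}$$
The two column spaces are complementary because $M=A+B$ is invertible. The projector onto the second along the first is
$$\Pi=\begin{bmatrix}I\\A\end{bmatrix}M^{-1}\begin{bmatrix}B&I\end{bmatrix}.$$

We first show that $\mathrm dw$ is generically onto. The residual $z-h^\top y$ of any one equation is a rational function of the data. It is not identically zero, because $n_{\mathcal V}>m$ allows the choice $h=0$, $z=1$. Restrict to the dense open set where no residual vanishes. Perturbing one equation by $(\dot h,\dot h^\top y)$ gives $M\dot y=(z-h^\top y)\dot h$. Either side can thus move $y$ in every direction, and (6) shows that $\mathrm dw$ is onto.

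Let $\mu=(\mu_1,\dots,\mu_\nu)$ list the messages crossing the cut in order, followed by the entries of $y$ and then those of $g$. Each $\mu_j$ is a $C^1$ function of $\mu_1,\dots,\mu_{j-1}$ and the data of one side. For $y$, this holds because some node outputs it. Induction on $j$ gives
$$(u,v)\in\ker\mathrm d(\mu_1,\dots,\mu_j)\ \Longrightarrow\ (u,0),(0,v)\in\ker\mathrm d(\mu_1,\dots,\mu_j).\tag{7}$$

The rank of $\mathrm d\mu$ is locally constant on a dense open set. Fix a point of this set. By the constant rank theorem, the local level set $\mathcal F$ of $\mu$ through this point is a $C^1$ manifold with tangent space $\ker\mathrm d\mu$. Moreover, $\mathrm d\mu$ has the same range $\mathcal R$ at all points of $\mathcal F$, namely the tangent space of the local image of $\mu$. Define
$$F_j=\mathrm dw\big(\ker\mathrm d(\mu_1,\dots,\mu_j)\big).$$
This is the projection of $\{\xi\in\mathcal R:\xi_1=\dots=\xi_j=0\}$ onto the last $2m$ coordinates. Hence $F_j$ is the same subspace at all points of $\mathcal F$, and in the chain
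$$\mathbb R^{2m}=F_0\supseteq F_1\supseteq\dots\supseteq F_\nu=0$$
each step lowers the dimension by at most one.

By (6), $\Pi\,\mathrm dw(u,v)=\mathrm dw(0,v)$. Together with (7), this gives $\Pi F_j\subseteq F_j$. There is consequently one basis in which $\Pi$ is upper triangular at every point of $\mathcal F$. Its diagonal entries lie in $\{0,1\}$, since $\Pi^2=\Pi$, and are therefore locally constant. Every derivative of $\Pi$ along $\mathcal F$ is thus strictly upper triangular in this basis.

Now let $u\in\mathcal Z_X$ and $v\in\mathcal Z_{X'}$. By the first paragraph and (6), both $(u,0)$ and $(0,v)$ are tangent to $\mathcal F$. With $E=\mathrm dA(u)$ and $E'=\mathrm dB(v)$, differentiation gives
$$\mathrm d\Pi(u,0)=\begin{bmatrix}-I\\B\end{bmatrix}M^{-1}EM^{-1}\begin{bmatrix}B&I\end{bmatrix},\qquad
\mathrm d\Pi(0,v)=\begin{bmatrix}I\\A\end{bmatrix}M^{-1}E'M^{-1}\begin{bmatrix}A&-I\end{bmatrix}.$$
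The trace of their product is $-\operatorname{tr}(M^{-1}EM^{-1}E')$. It vanishes because both factors are strictly upper triangular in the same basis. ∎

## Appendix C. Proof of Proposition 1

Choose a point where Lemma 1 holds and every $H_X$ has rank $\rho=\min\{n_X,m\}$.

The map from the data in $X$ to $(A_X,a_X)$ has differential of rank at least $d(n_X)$. To see this, apply an orthogonal change of rows and a change of unknowns, so that $H_X$ consists of $I_\rho$ bordered by zeros. Then $\dot H^\top H_X+H_X^\top\dot H$ ranges over all symmetric matrices whose last diagonal block of order $m-\rho$ is zero. These form a space of dimension $\sum_{j=1}^\rho(m+1-j)$. Perturbations of $z_X$ supply $\rho$ further dimensions.

Let $\epsilon_X=1$ if $X$ contains all the output nodes, and $\epsilon_X=0$ otherwise. If $\epsilon_X=0$, the condition $\mathrm dy^*(u)=0$ in the definition of $\mathcal Z_X$ follows from the other conditions. Hence $\mathcal Z_X$ has codimension at most $\operatorname{out}(X)+m\epsilon_X$ among the perturbations of the data in $X$.

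On $\mathcal Z_X$, differentiating $My^*=a$ gives $\mathrm da_X=(\mathrm dA_X)y^*$, so $\mathrm dA_X$ determines $\mathrm da_X$. Therefore
$$\dim\mathcal W_X\ge d(n_X)-\operatorname{out}(X)-m\epsilon_X .$$
By Lemma 1, $\sum_j\dim\mathcal W_{X_j}\le m(m+1)/2=K-m$. Since $\sum_j\epsilon_{X_j}\le1$, both claims follow. ∎

## Appendix D. Proof of Theorem 1

The larger side of any cut holds at least $m$ equations. By Proposition 1, a cut whose smaller side has $n$ nodes has traffic at least $d(n)+m$. This gives the lower bound in (i) and the bound for bridges in (iii).

Given a spanning tree, root it at a centroid, so that the subtree below each edge $e$ has $n_e$ nodes. Each node stacks its own augmented row with the rows received from its children, and triangularizes the stack by an orthogonal transformation. It sends the first $\min\{n_e,m\}$ rows along its parent edge $e$. These rows have $d(n_e)$ entries on or above the diagonal. The discarded rows have zero coefficient part, so the normal equations are preserved. The root computes $y^*$ and sends it down the tree. This proves (i) and the first inequality in (ii).

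For the second inequality, take an optimal solver and form a multigraph with one edge for each scalar carried by an edge of $\mathcal G$. It is connected and has $C^*\le N^3$ edges. Subdivide each edge and apply Lemma 4. The edges with both halves in the resulting tree form a spanning tree $\mathcal T$ of $\mathcal G$. By the triangle inequality,
$$\sum_{uv}\operatorname{dist}_{\mathcal T}(u,v)\le O(\log N\log\log N)\,C^*,$$
where the sum is over the edges of the multigraph. The left side equals the sum, over $e\in\mathcal T$, of the traffic across the cut defined by $\mathcal T-e$. It is therefore at least $C(\mathcal T)$.

Finally, $T^*\ge D$ because $y^*$ depends on the data of every node. Pipelining the sum of the normal equations up a breadth-first tree, and then $y^*$ down it, gives the upper bound in (iii). ∎

## Appendix E. Proof of Theorem 2

Under Assumption 4, inequality (2) reads $\sum_j\operatorname{out}(X_j)\ge(t-1)K$. Taking all singletons gives the lower bound in (i), which is attained by summing the shares along an in-tree. In $T$ iterations we have $\operatorname{out}(X)\le Tb\,c(X)$. A minimizing family in (3) therefore gives $T\ge K/(b\tau)$.

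Consider Algorithm 1. Suppose the shares sum to $(M',a')$ before a block is processed, with $M'$ positive definite. After Step 3 they sum to
$$\big(M'_{JJ}-U^\top U,\ a'_J-U^\top\zeta\big).$$
This is the system obtained by eliminating $y_I$, and its matrix is again positive definite. The eliminated equations are $L^\top y_I+Uy_J=\zeta$, which Step 4 solves. The algorithm is thus exact.

Steps 1 and 4 can be performed by summing along one tree and broadcasting along another. They take $O(s^2/b+N)$ iterations per block, which is bounded in terms of the network because $s^2\le4p^2b$.

In $\ell$ iterations, all $p$ trees can simultaneously move $b$ scalars across each of their links. With pipelining, Step 2 therefore takes at most
$$\ell\Big(\Big\lceil\frac{s|J|}{pb}\Big\rceil+N\Big)\le\frac{s|J|}{b\tau}+\ell(N+1)$$
iterations. The sum of $s|J|$ over all blocks counts the pairs of indices in different blocks, so it is at most $m^2/2$. There are at most $m/\sqrt b+1$ blocks, and the upper bound follows. ∎

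## Appendix F. Proofs of Theorem 3 and Corollary 1

We may assume $\Gamma>0$. To prove (i), we transfer the solver to large finite fields and test it against Lemma 6.

**Reduction to polynomial relations.** Choose a point of $\Omega$ where every $H_{S_i}$ has full column rank. By Appendix C, the map from the data of $S_i$ to
$$\sigma_i=(A_i,a_i):=(A_{S_i},a_{S_i})\in\mathbb R^K$$
is a polynomial submersion there, so it has a local semialgebraic section. Use these sections to parametrize the data of the sets $S_i$. Freeze all other data, and absorb their constant contribution to $(M,a)$ into $\sigma_1$ by a translation. Then $\sigma=(\sigma_1,\dots,\sigma_k)$ ranges over an open subset of $\mathbb R^{kK}$, and $(M,a)=\sum_i\sigma_i$.

Let $\mu_1,\dots,\mu_\nu$ list, in order, the messages leaving some $X_i$, followed by the $m$ entries of one node's output $y$. We must show that $\nu\ge\binom r2$.

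The node computing $\mu_j$ lies outside some $X_{i_j}$. Everything computed outside this set is determined by the data outside it and the earlier messages leaving it. Hence $\mu_j$ is a semialgebraic function of $\mu_1,\dots,\mu_{j-1}$ and the $\sigma_i$ with $i\ne i_j$.

Restrict $\sigma$ to a ball on which all $\mu_j$ are analytic. These functions and the coordinates of $\sigma$ then generate an integral domain. The transcendence degree over $\mathbb R$ of a tuple of them equals the dimension of its image, and the graph of a semialgebraic function has the dimension of its domain (Bochnak et al., 1998, Section 2.8). Thus $\mu_j$ is algebraic over the field generated by its arguments. We obtain a real polynomial relation
$$P_j\big((\sigma_i)_{i\ne i_j},\mu_1,\dots,\mu_j\big)=0$$
of degree $\Delta_j\ge1$ in $\mu_j$, whose leading coefficient $Q_j$ does not vanish identically on the ball. Put $\Delta=\prod_j\Delta_j$, and consider the system
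$$P_j=0,\quad Q_j\ne0\quad(1\le j\le\nu),\qquad\sum_{i=1}^k(A_iy-a_i)=0.\tag{8}$$

**Transfer to finite fields.** Let $R\subset\mathbb R$ be the ring generated over $\mathbb Z$ by the coefficients of the $P_j$. The domain $R[\sigma,\mu]$ is finitely generated over the polynomial ring $R[\sigma]$. By Atiyah and Macdonald (1969, Proposition 5.23), there is a nonzero $h\in R[\sigma]$ with the following property. Every homomorphism from $R[\sigma]$ to an algebraically closed field that does not annihilate $h$ extends to $R[\sigma,\mu]$ without annihilating $\prod_jQ_j$.

Let $h_0$ be a nonzero coefficient of $h$, and reduce the coefficients modulo a maximal ideal of $R[1/(2h_0)]$. The residue field is finite and has odd characteristic. Over its algebraic closure, (8) has a solution for every $\sigma$ with $h(\sigma)\ne0$. The solution set therefore has an irreducible component of dimension at least $kK$, defined over some finite field $\mathbb F_{q_1}$.

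A geometrically irreducible variety of dimension $e$ over $\mathbb F_{q_1}$ has $(1+o(1))q^e$ points over $\mathbb F_q$, as $q\to\infty$ through powers of $q_1$ (Lang and Weil, 1954). From now on, $q$ tends to infinity in this way, with everything else fixed.

For $\sigma\in\mathbb F_q^{kK}$, let $w(\sigma)$ be the number of $\mu\in\mathbb F_q^\nu$ satisfying (8). For large $q$, it has three properties.

(a) We have $0\le w\le\Delta$ and $\mathbb Ew\ge1/2$. The upper bound holds because each $\mu_j$ has at most $\Delta_j$ possible values once its predecessors are fixed.

(b) We have $w(\sigma)=0$ unless $a$ lies in the range of $M$.

(c) The function $q^{-\nu}w$ is an average of cylinder products in $(\sigma_1,\dots,\sigma_k)$. Indeed, for fixed $\mu$, the conditions on $P_j$ and $Q_j$ do not involve $\sigma_{i_j}$. The indicator of the last condition in (8) equals
$$\mathbb E_{\xi\in\mathbb F_q^m}\prod_{i=1}^k\psi\big(\xi^\top(A_iy-a_i)\big),$$
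and each factor involves only one of the $k\ge2$ inputs.

**Testing for singularity.** Over $\mathbb F_q$ with $q$ odd, the nonsingular symmetric matrices form two congruence classes, distinguished by whether the determinant is a square. The matrix $M$ is singular with probability $O(1/q)$. By (a), for large $q$ there is a class $\mathcal C$ with $\mathbb E[w\mid M\in\mathcal C]\ge1/4$.

Put $n=\lfloor(m-1)/2\rfloor$, so that $n\ge4^kr$. Choose a nonsingular diagonal matrix $\Lambda$ of order $m-2n\ge1$ such that
$$\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}\oplus\Lambda\in\mathcal C .$$
Given $B_1,\dots,B_k\in\mathbb F_q^{n\times n}$, define a random input by
$$A_i=G^\top\Big(\begin{bmatrix}0&B_i\\B_i^\top&0\end{bmatrix}\oplus\mathbf 1[i=1]\Lambda\Big)G+Z_i .$$
Here $G$ is a uniform invertible matrix, $(Z_i)$ is a uniform tuple of symmetric matrices with sum zero, and the $a_i$ are uniform vectors. These choices are independent. Let $W(B_1,\dots,B_k)$ be the expectation of $w$ on this input, and put $B=\sum_iB_i$.

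If $B$ is nonsingular, the input is uniform subject to $M\in\mathcal C$, so $W\ge1/4$. If $B$ is singular, then so is $M$, and (a) and (b) give $0\le W\le\Delta/q$. With $\phi$ from Lemma 6 and uniform $B_1,\dots,B_k$, it follows that
$$\mathbb E[W\phi(B)]\ge\tfrac14\Pr[B\text{ is nonsingular}]-2^r\Delta/q=\tfrac14-o(1).$$
For fixed random choices, $\sigma_i$ depends only on $B_i$. By (c), $q^{-\nu}W$ is thus an average of cylinder products in $(B_1,\dots,B_k)$. Lemmas 5 and 6 give
$$\mathbb E[W\phi(B)]\le q^\nu\|\phi\|=O\big(q^{\nu-\binom r2}\big).$$
Letting $q\to\infty$ yields $\nu\ge\binom r2$, which proves (i).

**The fusion node.** Let $X_i$ be the set of nodes reachable from $S_i$ along links carrying at least $\Gamma/|\mathcal E|$ scalars. Every message leaving some $X_i$ uses a link that carries fewer than $\Gamma/|\mathcal E|$ scalars. There are therefore fewer than $\Gamma$ such messages. By (i), the sets $X_i$ have a common node, which proves (ii). ∎

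**Proof of Corollary 1.** Let $v$ be a fusion node. Some holder $i\ne v$ has maximum flow at most $\lambda$ to $v$, so every path from $i$ to $v$ contains a link of capacity at most $\lambda$. On the path given by Theorem 3(ii), that link carries at least $\Gamma/|\mathcal E|$ scalars. This proves the lower bound.

For the upper bound, choose a node attaining the maximum in the definition of $\lambda$. The holders take turns sending their $K$ scalars to it along integral maximum flows. It then computes and broadcasts $y^*$. ∎

## Appendix G. Proof of Theorem 4

Take $k$ holders, $k$ relays and a hub. Holder $i$ has a link of capacity $k^2$ to every relay $j\ne i$. Each relay has a link of capacity $1$ to the hub. The hub has a link of capacity $k^2$ to every other node.

Let $X_i$ consist of holder $i$ and the relays $j\ne i$. Then $c(X_i)=k-1$, and every node lies outside some $X_i$. Hence $\lambda\le k-1$. If a node outside $X_i$ obtains $(M,a)$, then every perturbation of holder $i$'s data that fixes the messages leaving $X_i$ to first order also fixes $(M,a)$. The rank computation in Appendix C gives $\operatorname{out}(X_i)\ge K$, so this takes at least $K/(k-1)$ iterations.

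We now describe the solver. Put $s=k/2$. First, each holder sends $(A_i,a_i)$ to its relays, in $\lceil K/k^2\rceil$ iterations.

After this, the hub can obtain in one iteration the values of any $s$ polynomials of degree at most $s$ in the shares, provided their coefficients are known to the relays. Fix vectors $v_1,\dots,v_k\in\mathbb R^s$ of which any $s$ are independent. A monomial of degree at most $s$ involves at most $s$ holders, so at least $k-s=s$ relays can evaluate it. Expand its vector of $s$ coefficients in the vectors $v_j$ of $s$ such relays. Summing over the monomials writes the vector of polynomials as $\sum_jf_jv_j$, where relay $j$ can compute the scalar $f_j$. Each relay sends its $f_j$ to the hub.

Let $J=\lceil m/s\rceil$. Using this procedure, the hub successively obtains and broadcasts
$$u_0=a,\qquad u_{l+1}=M^su_l\quad(0\le l<J).$$
Vectors already broadcast serve as known coefficients. Each vector takes $J+\lceil m/k^2\rceil$ iterations.

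Each moment $\gamma_t=a^\top M^ta$ with $0\le t<2m$ has the form $u_l^\top M^ju_{l'}$ with $j<s$ and $l,l'\le J$. The hub obtains all these moments in at most $2J$ iterations. It then broadcasts a solution $\xi$ of the Hankel system
$$\sum_{j=0}^{m-1}\gamma_{i+j+1}\,\xi_j=\gamma_i,\qquad0\le i<m.\tag{9}$$
By the Cayley–Hamilton theorem, $y^*$ lies in the span of $a,Ma,\dots,M^{m-1}a$, so (9) is consistent. For any solution $\xi$, the vector $\sum_j\xi_jM^ja-y^*$ lies in this span and is orthogonal to it in the inner product defined by $M$. Hence $y^*=\sum_j\xi_jM^ja$.

In terms of the known $\xi_j$ and $u_l$, the entries of this sum are polynomials of degree less than $s$ in $M$. The hub obtains them in $J$ iterations and broadcasts the result. The total number of iterations is at most
$$\frac K{k^2}+J\Big(J+\frac m{k^2}\Big)+O(m)=\Big(\frac92+\frac2k\Big)\frac{m^2}{k^2}+O(m),$$
which proves the theorem. ∎
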